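\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\relaxset}{\mathcal{X}}
\newcommand{\proj}{\mathcal{X}_{ij}}
\newcommand{\Pij}{P_{ij}}
\newcommand{\Dij}{D_{ij}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{\bf Using two Diagonals for a Short Proof of the Volume Bound for Projected Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear term can be relaxed more tightly if its two variables are known to lie in a polygon smaller than their bounding box. Müller, Serrano, and Gleixner compute such a polygon from a linear relaxation by shooting four rays along the diagonals of the box. They proved that the exact projection of the relaxation fills at least half of this polygon, and that the constant is optimal. We give a shorter proof of a stronger statement: the quadrilateral spanned by the end points of the four rays already fills half of the polygon. The proof uses the area of a right triangle, the inequality of arithmetic and geometric means, and the completion of a square.
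\end{abstract}

\section{Introduction}

Global solvers for mixed-integer quadratically constrained programs (MIQCPs) replace each product $x_ix_j$ by a new variable $X_{ij}$ and work with a linear relaxation
\begin{equation}\label{eq:relax}
  \relaxset := \{(x,X) \mid A_1x + A_2X \le d\}
\end{equation}
of the feasible set, in which the new variables are collected in a vector $X$. How well the constraint $X_{ij}=x_ix_j$ can be convexified depends on what is known about the projection
\begin{equation*}
  \proj := \{(x_i,x_j) \mid (x,X)\in\relaxset\}.
\end{equation*}
This polygon may have very many facets. Müller, Serrano, and Gleixner~\cite{MSG} therefore replace it by a polygon $\Pij\supseteq\proj$ with at most eight. They start from the bounding box of $\proj$, locate the four points $p^1,\dots,p^4$ at which the diagonals of the box leave $\proj$, and add a supporting inequality at each of them. Their guarantee for this construction~\cite[Theorem~1]{MSG} is the sharp bound
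\begin{equation}\label{eq:msg}
  \Vol(\proj)\ge\tfrac12\Vol(\Pij).
\end{equation}

Our idea is to forget all of $\proj$ except the quadrilateral
\begin{equation*}
  \Dij := \conv\{p^1,p^2,p^3,p^4\}\subseteq\proj .
\end{equation*}
This can discard a lot. For example, let $\proj$ be spanned by the midpoints of the sides of $[0,1]^2$. Then $\Pij=\proj$ has area $\frac12$, whereas $\Dij=[\frac14,\frac34]^2$ has area $\frac14$. However, this example turns out to be the worst case.

The contribution of this paper is a short proof that $\Vol(\Dij)\ge\frac12\Vol(\Pij)$. This is easier to prove than~\eqref{eq:msg} itself because both areas are controlled by the same two numbers. Scale the box to the unit square, and let $a$ and $b$ be the fractions of its two diagonals that lie outside $\proj$. The whole argument is the chain
\begin{equation*}
  \Vol(\Pij)\;\le\;1-a^2-b^2\;\le\;2(1-a)(1-b)\;=\;2\Vol(\Dij).
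\end{equation*}

Section~\ref{sec:background} reviews earlier work and says what we take from it. Section~\ref{sec:main} recalls the construction of $\Pij$ and contains the proof. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We first recall where the polygon $\Pij$ is used. We then describe the existing proof of~\eqref{eq:msg} and related arguments from plane geometry.

\paragraph{Bilinear terms over polygons}
Over a box, the convex and concave envelopes of $x_ix_j$ are given by the inequalities of McCormick~\cite{McCormick}. Locatelli~\cite{Locatelli} showed how to compute them over a convex polygon, and $\Pij$ was designed as input for his algorithm. More recently, Zhu, He, and Tawarmalani~\cite{ZHT} treated unions of axis-parallel rectangles, and Göß et al.~\cite{GKKK} treated nonconvex polygons.

\paragraph{The original proof}
The only earlier proof of~\eqref{eq:msg} that we know is the one in~\cite{MSG}. It begins with a lemma that places the center of the box in $\proj$. It then inscribes an octagon in $\proj$, spanned by the points $p^k$ and four points at which $\proj$ touches the box. The octagon is dissected into eight triangles, and the rest of $\Pij$ into eight more. Comparing the four triangles at one corner leads to a rational function of four parameters, whose sign is settled by a case distinction.

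From~\cite{MSG} we take the construction, the normalization to the unit square, the description of a cut by its intercepts, and the example for sharpness. We need neither the lemma nor the octagon, the dissection, or the case distinction. The touching points serve only to keep the cuts apart and enter no area formula.

\paragraph{Circumscribed polygons}
Among the lines through a given point inside an angle, the smallest triangle is cut off by the one whose segment is bisected by that point. This classical fact is also behind the midpoint property of smallest circumscribed polygons, see, e.g.,~\cite[Proposition~2.1]{FG}. Inequality~\eqref{eq:triangle} below is a special case, which we verify directly. An argument of a similar flavor to ours, with explicit areas followed by the inequality of means, appears in Fodor and Grundbacher's account~\cite[Section~2]{FG} of a proof by Ismailescu~\cite{Ismailescu}. It concerns a different quantity, the area of a smallest circumscribed quadrilateral.

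\section{Projected relaxations and their volume}\label{sec:main}

Let $\relaxset\neq\emptyset$ be as in~\eqref{eq:relax} and fix indices $i\ne j$. As in~\cite{MSG}, we assume that the variable bounds are finite and tight, i.e.,
\begin{equation}\label{eq:tight}
  \ell_h=\min\{x_h\mid (x,X)\in\relaxset\},\qquad
  u_h=\max\{x_h\mid (x,X)\in\relaxset\}\qquad\text{for } h\in\{i,j\}.
\end{equation}
Thus $\proj$ lies in $B:=[\ell_i,u_i]\times[\ell_j,u_j]$ and touches all four sides of $B$. We also assume $\ell_i<u_i$ and $\ell_j<u_j$, since otherwise all areas vanish.

\subsection{Computing cuts with linear programming}

Let $C$ be the center of $B$. For a vertex $v$ of $B$, consider the linear program
\begin{equation}\label{eq:lp}
  \max\{\theta\in\R \mid A_1x+A_2X\le d,\ (x_i,x_j)=C+\theta(v-C)\}.
\end{equation}
It is feasible: $\proj$ has a point on each of the two sides through $v$, and the segment joining them meets the diagonal through $v$. Let $\theta^*\le1$ be the optimal value and put $p:=C+\theta^*(v-C)\in\proj$. An optimal dual solution consists of $\lambda\ge0$ and $\alpha=(\alpha_i,\alpha_j)$ with
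\begin{equation*}
  \lambda^\T(A_1x+A_2X)\equiv\alpha_ix_i+\alpha_jx_j,\qquad
  \alpha^\T(v-C)=1,\qquad
  \lambda^\T d-\alpha^\T C=\theta^*.
\end{equation*}
The \emph{cut} at $v$ is the inequality\footnote{In~\cite{MSG}, $\theta$ is eliminated before dualizing, which only rescales the cut. The result is inequality~(16) of the arXiv version, where the denominator in the coefficient of $x_j$ should read $\bar x_j-C_j$.}
\begin{equation}\label{eq:cut}
  \alpha_ix_i+\alpha_jx_j\le\lambda^\T d.
\end{equation}
The equations above give $\alpha^\T p=\lambda^\T d$ and $\alpha^\T v=\lambda^\T d+1-\theta^*$. Hence
\begin{equation}\label{eq:prop}
  \text{the cut is valid for $\proj$, tight at $p$, and violated by $v$ unless $p=v$.}
\end{equation}
Number the vertices of $B$ cyclically as $v^1,\dots,v^4$, and let $p^1,\dots,p^4$ be the corresponding points~$p$. The polygon $\Pij$ consists of the points of $B$ that satisfy all four cuts.

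\subsection{Volume bound}

The following statement contains Theorem~1 of~\cite{MSG}. The middle term is the new part.

\begin{theorem}\label{thm:main}
Let $\relaxset$ satisfy~\eqref{eq:tight}, let $\Pij$ be obtained from any optimal dual solutions of the four programs~\eqref{eq:lp}, and let $\Dij=\conv\{p^1,p^2,p^3,p^4\}$. Then
\begin{equation*}
  \Vol(\proj)\;\ge\;\Vol(\Dij)\;\ge\;\tfrac12\Vol(\Pij).
\end{equation*}
Moreover, the quotient $\Vol(\proj)/\Vol(\Pij)$ can be arbitrarily close to $\frac12$.
\end{theorem}

\begin{proof}
Translating and scaling the coordinates preserves~\eqref{eq:prop} and ratios of areas, so let $B=[0,1]^2$.

We begin with sharpness, using the example of~\cite{MSG}. For $0<a<1$, let $\proj$ be the rhombus with vertices $p^1=(0,0)$, $p^2=(\frac a2,1-\frac a2)$, $p^3=(1,1)$, and $p^4=(1-\frac a2,\frac a2)$. Its area is $1-a$. Describe $\relaxset$ by the facets of the rhombus and the four redundant inequalities
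\begin{equation*}
  0\le x_i+x_j\le2,\qquad a-1\le x_i-x_j\le1-a.
\end{equation*}
Each of these four is tight at one point $p^k$ and has outer normal $v^k-C$, so it is the cut of an optimal dual solution. Together they remove two triangles of area $a^2/2$ from $B$. The quotient is therefore $(1-a)/(1-a^2)=1/(1+a)$, which tends to $\frac12$ as $a\to1$.

We turn to the inequalities. The first holds because $\Dij\subseteq\proj$. For the second, let $c_k:=\|p^k-v^k\|_\infty$, see Figure~\ref{fig:proof}.

\begin{claim}\label{claim}
We have $c_k\le\frac12$ for all $k$, and $\Vol(\Pij)\le1-2(c_1^2+c_2^2+c_3^2+c_4^2)$.
\end{claim}

\begin{proof}
Mark one point of $\proj$ on each side of $B$. Drop the cuts with $c_k=0$, which can only enlarge $\Pij$. If $c_k>0$, reflect the square so that $v^k=(0,0)$ and $p^k=(c_k,c_k)$. By~\eqref{eq:prop}, the cut can be written as
\begin{equation*}
  \beta x_i+\gamma x_j\ge1\qquad\text{with}\qquad(\beta+\gamma)\,c_k=1 .
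\end{equation*}
It holds at the marked points $(s,0)$ and $(0,t)$, that is, $\beta s\ge1$ and $\gamma t\ge1$. Hence $\beta,\gamma\ge1$ and $c_k\le\frac12$. The cut removes a right triangle $\Delta_k$ with legs $1/\beta\le s$ and $1/\gamma\le t$, and
\begin{equation}\label{eq:triangle}
  \Vol(\Delta_k)=\frac1{2\beta\gamma}\ge\frac{2}{(\beta+\gamma)^2}=2c_k^2 .
\end{equation}
These triangles do not overlap. Two at adjacent vertices are separated by the perpendicular to their common side at its marked point. Two at opposite vertices are separated by the other diagonal. Summing~\eqref{eq:triangle} proves the claim.
\end{proof}

Put $a:=c_2+c_4$ and $b:=c_1+c_3$. Since all $c_k\le\frac12$, the segments $[p^2,p^4]$ and $[p^1,p^3]$ meet in $C$. They are perpendicular and have lengths $\sqrt2\,(1-a)$ and $\sqrt2\,(1-b)$, so
\begin{equation}\label{eq:D}
  \Vol(\Dij)=(1-a)(1-b).
\end{equation}
As $a^2\le2(c_2^2+c_4^2)$ and $b^2\le2(c_1^2+c_3^2)$, Claim~\ref{claim} yields
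\begin{equation*}
  \Vol(\Pij)\le1-a^2-b^2=2(1-a)(1-b)-(1-a-b)^2\le2\Vol(\Dij).\qedhere
\end{equation*}
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=4.5]
  \fill[red!20] (0,0) -- (0.2,0) -- (0,0.3) -- cycle;
  \fill[red!20] (0,1) -- (0,0.6) -- (0.6,1) -- cycle;
  \fill[red!20] (1,1) -- (0.8,1) -- (1,0.7) -- cycle;
  \fill[red!20] (1,0) -- (1,0.3) -- (0.4,0) -- cycle;
  \draw[fill=black!15] (0.12,0.12) -- (0.24,0.76) -- (0.88,0.88) -- (0.8,0.2) -- cycle;
  \draw (0,0) rectangle (1,1);
  \draw[thick] (0.2,0) -- (0,0.3) -- (0,0.6) -- (0.6,1) -- (0.8,1) -- (1,0.7) -- (1,0.3) -- (0.4,0) -- cycle;
  \draw[dashed] (0,0) -- (1,1);
  \draw[dashed] (0,1) -- (1,0);
  \node[below left] at (0,0) {\small $v^1$};
  \node[above left] at (0,1) {\small $v^2$};
  \node[above right] at (1,1) {\small $v^3$};
  \node[below right] at (1,0) {\small $v^4$};
  \foreach \q in {(0.12,0.12),(0.24,0.76),(0.88,0.88),(0.8,0.2),(0.5,0.5)}
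    \fill \q circle (0.012);
  \foreach \q in {(0.3,0),(0,0.45),(0.7,1),(1,0.5)}
    \draw[fill=white] \q circle (0.014);
  \node at (0.22,0.08) {\small $p^1$};
  \node at (0.24,0.84) {\small $p^2$};
  \node at (0.77,0.92) {\small $p^3$};
  \node at (0.8,0.11) {\small $p^4$};
  \node at (0.58,0.5) {\small $C$};
\end{tikzpicture}
\caption{The polygon $\Pij$ (thick) and the quadrilateral $\Dij$ (gray). The cut through $p^k$ removes a triangle $\Delta_k$ (red) of area at least $2c_k^2$. The marked points (white) keep neighboring triangles apart.}
\label{fig:proof}
\end{figure}

\begin{remark}
The proof shows $C\in\Dij\subseteq\proj$, so Lemma~1 of~\cite{MSG} comes out as a by-product.
\end{remark}

\begin{remark}
The same formulas give the bound stated without proof in~\cite[Remark~3]{MSG}. Suppose that $\Pij$ has positive area and only one facet that is not axis-parallel. This facet cuts off only one vertex of $B$, say $v^1$, because a half-plane that misses two vertices misses a whole side. By~\eqref{eq:prop}, $c_2=c_3=c_4=0$. With $r:=1-c_1$, Claim~\ref{claim} and~\eqref{eq:D} give
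\begin{equation*}
  \frac{\Vol(\Pij)}{\Vol(\Dij)}\le\frac{1-2(1-r)^2}{r}=4-2r-\frac1r\le4-2\sqrt2 .
\end{equation*}
Hence $\Vol(\proj)/\Vol(\Pij)\ge(2+\sqrt2)/4$ in this case.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the volume bound of Müller, Serrano, and Gleixner from the lengths of the two chords that the projection cuts from the diagonals of its bounding box. The four linear programs thus certify their own quality. Their dual solutions give an outer approximation of $\proj$, their primal solutions give an inner one, and the two areas differ by a factor of at most two.

The proof of the inequalities uses only convexity, the tightness of the box, and~\eqref{eq:prop}. It therefore applies without change to compact projections of nonlinear convex relaxations, with any cuts that satisfy~\eqref{eq:prop}.

\end{document}
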